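\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^\top}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mR}{\mathbf{R}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mC}{\mathbf{C}}

\begin{document}

\begin{flushleft}
{\Large\textbf{Freezing the Velocity - A Short Proof that Geodesic
Convexity is Contraction of Natural Gradient}}\\[1ex]
Claude. Autonomous unpublished manuscript
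\end{flushleft}

\section*{Abstract}
This paper gives a short proof of the main theorem of Wensing and Slotine's
\emph{Beyond Convexity}: a cost is geodesically $\alpha$-strongly convex
exactly when its natural gradient dynamics contract at rate $\alpha$ in the
same metric. The proof holds the velocity fixed at its value at one point,
and linearizes the resulting error in the equation of motion. The Jacobian of
this error can be read in two ways, and comparing them gives the exact
identity between the Riemannian Hessian and the contraction matrix. No
property of connections, geodesics or flows is used, and the derivative of the
inverse metric is never computed. Time-varying costs and semi-contraction are
included, and the argument carries over to non-gradient systems and singular
metrics.

\section{Introduction}

Natural gradient descent~\cite{Amari} follows the direction in which a cost
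falls fastest, with lengths measured in a state-dependent metric. Two
conditions are commonly used to study its convergence. Geodesic
convexity~\cite{Udriste} concerns the cost, and bounds its Riemannian Hessian
from below. Contraction~\cite{LS} concerns the dynamics, and requires
neighboring trajectories to approach each other exponentially. Wensing and
Slotine~\cite[Theorem~1]{WS} showed that the two conditions coincide, with the
same rate, because the matrices that express them differ only by a factor of
$-2$. Their proof differentiates the inverse metric, expands the contraction
matrix in components, and reassembles the terms into covariant derivatives.

The underlying identity is classical in geometry, where it says that the Lie
derivative of the metric along a gradient field is twice the Hessian.
Petersen~\cite[Chapter~2]{Petersen} takes it as the definition of the Hessian,
which moves the work into deriving the coordinate formula. The usual
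coordinate-free proof rests on the metric compatibility and vanishing torsion
of the Levi-Civita connection. Simpson-Porco and Bullo~\cite{SPB} treat
contraction and gradient dynamics in that language; see also the
survey~\cite{BCDJ}. Daneri and Savar\'e~\cite[Section~2]{DS}, following Otto
and Westdickenberg~\cite{OW}, obtain the identity by moving a geodesic with the
flow and exchanging two covariant derivatives. These arguments are brief once
the theory of the connection is in place.

We prove the theorem directly from its two definitions, by one linearization
and with no intermediate lemma. Two earlier ideas are close to the argument.
The first is the observation in~\cite[Remark~9]{WS} that derivatives of the
metric drop out of the system Jacobian at an equilibrium. We make this
simplification available at every point by subtracting the velocity there. The
second is the coordinate derivation of Killing's
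equation~\cite[Section~13.1]{Weinberg}, in which the product rule moves the
metric inside a derivative. Our proof reduces to that algebra if it is
multiplied out. The contribution is thus the reduction to an equilibrium,
which makes the expansion unnecessary. The identity itself is not new.

Section~\ref{sec:main} states and proves the theorem, and follows the proof
through an example. Section~\ref{sec:general} applies the same step beyond
gradient systems, and Section~\ref{sec:conclusions} concludes. The Supporting
Information compares the argument with the earlier ones, and is not needed for
any proof.

\section{Contraction Analysis of Natural Gradient Systems}
\label{sec:main}

We begin with the setting and definitions of~\cite{WS}. A metric is a
differentiable map $\M$ from $\R^n$ to the symmetric positive definite
$n\times n$ matrices, and $M^{ij}$ denotes an entry of $\M^{-1}$. The gradient
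$\nabla f$ and the partial derivatives $\partial_i$, $\partial_{ij}$ are the
ordinary Euclidean ones, taken with respect to the state at fixed time. The
Jacobian of a map $\h$ has $(i,j)$ entry $\partial_j h_i$.

\subsection{Geodesic Convexity and Contraction}

\begin{definition}[Contraction \cite{LS}]
Given dynamics $\dot{\x}=\h(\x,t)$ and a metric $\M$, set
\[
\A=\frac{\partial\h}{\partial\x},\qquad
\dot{\M}=\sum_k(\partial_k\M)\,h_k .
\]
The dynamics are contracting in $\M$ with rate $\alpha>0$ if
\begin{equation}
\M\A+\A\T\M+\dot{\M}\ \preceq\ -2\alpha\M
\qquad\text{for all }\x,\ t .
\label{eq:contraction}
\end{equation}
The case $\alpha=0$ is called semi-contraction.
\end{definition}

\begin{definition}[g-Strong Convexity \cite{Udriste}]
The Riemannian Hessian $\mH$ of a twice differentiable function $f$ in a
metric $\M$ has entries
\begin{equation}
H_{ij}=\partial_{ij}f-\sum_m\Gamma^m_{ij}\,\partial_m f,
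\qquad
\Gamma^m_{ij}=\frac12\sum_k M^{mk}
\left(\partial_jM_{ik}+\partial_iM_{jk}-\partial_kM_{ij}\right).
\label{eq:hessian}
\end{equation}
The function is $\alpha$-strongly g-convex in $\M$, with $\alpha>0$, if
$\mH\succeq\alpha\M$ everywhere. The case $\alpha=0$ is called g-convexity.
\end{definition}

\begin{theorem}[g-Strong Convexity is Contraction of Natural Gradient
\cite{WS}]
\label{th:main}
Let $\M$ be a metric, and let $f:\R^n\times\R\to\R$ be twice differentiable in
its first argument. For the natural gradient dynamics
\begin{equation}
\dot{\x}=\h(\x,t)=-\M(\x)^{-1}\nabla f(\x,t),
\label{eq:natgrad}
\end{equation}
one has at every state and time
\begin{equation}
\mH=-\frac12\left(\M\A+\A\T\M+\dot{\M}\right).
\label{eq:identity}
\end{equation}
Hence \eqref{eq:natgrad} is contracting in $\M$ with rate $\alpha$ if and only
if every $f(\cdot,t)$ is $\alpha$-strongly g-convex in $\M$. Likewise, it is
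semi-contracting in $\M$ if and only if every $f(\cdot,t)$ is g-convex in $\M$.
\end{theorem}

\begin{proof}
Fix $t$ and omit it from the notation. Fix a point $\x$, freeze the velocity
at the \emph{constant} vector $\vu=\h(\x)$, and form the residual
\[
\vr(\y)\ =\ \nabla f(\y)+\M(\y)\,\vu\ =\ -\M(\y)\,\big(\h(\y)-\h(\x)\big).
\]
Let $\mR$ be its Jacobian at $\y=\x$. The last factor vanishes there, so the
second expression gives $\mR=-\M\A$. The first expression gives
$R_{ij}=\partial_{ij}f+\sum_k(\partial_jM_{ik})\,u_k$. Since
$\sum_m M^{mk}\partial_m f=-u_k$ at $\x$, definition \eqref{eq:hessian} reads
\[
2H_{ij}
\ =\ 2\,\partial_{ij}f+\sum_k
\left(\partial_jM_{ik}+\partial_iM_{jk}-\partial_kM_{ij}\right)u_k
\ =\ R_{ij}+R_{ji}-\dot M_{ij}.
\]
With $\mR=-\M\A$ this is \eqref{eq:identity}, which turns
\eqref{eq:contraction} into $\mH\succeq\alpha\M$ for every $\alpha\ge0$.
\end{proof}

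\begin{remark}
Only elementary calculus has been used. The map $\h$ is differentiable by
Cramer's rule, and $\partial_{ij}f=\partial_{ji}f$ because $f$ is twice
differentiable. The equality $\mR=-\M\A$ is the definition of the derivative:
$\vr(\x)=\mathbf{0}$ and
\[
\vr(\x+\delta\x)
=-\big(\M(\x)+o(1)\big)\big(\A\,\delta\x+o(\|\delta\x\|)\big)
=-\M(\x)\A\,\delta\x+o(\|\delta\x\|).
\]
Thus \eqref{eq:identity} holds at any single point where $\M$ and $\nabla f$
are differentiable. It requires neither continuity of their derivatives nor
regularity in $t$.
\end{remark}

\begin{remark}
The proof has a mechanical reading. An observer passing through $\x$ with
constant velocity $\vu$ sees the dynamics
$\M(\y)(\dot{\y}-\vu)=-\vr(\y)$, for which $\x$ is momentarily an equilibrium
with stiffness matrix $\mR$. The same observer sees the metric change at the
rate $\dot{\M}$. The formula $2\mH=\mR+\mR\T-\dot{\M}$ says that the Riemannian
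Hessian consists of these two effects. The first two terms of the Christoffel
symbol belong to the stiffness, and the third is the change of the metric. At
a true equilibrium $\vu=\mathbf{0}$, and the formula becomes
$\mH=\nabla^2f=-\M\A$.
\end{remark}

\subsection{Example}

The two readings of $\mR$ can be compared on the Rosenbrock function, with the
metric used in~\cite{Udriste,WS}.

\begin{example}
Take $f(\x)=100(x_1^2-x_2)^2+(x_1-1)^2$, with
\[
\M(\x)=\begin{bmatrix}400x_1^2+1&-200x_1\\-200x_1&100\end{bmatrix},
\qquad
\h(\x)=-2\begin{bmatrix}x_1-1\\x_1^2-2x_1+x_2\end{bmatrix}.
\]
At the origin $\vu=[2,\,0]\T$, and
$\nabla f(\y)+\M(\y)\vu=[\,2y_1,\ 200y_2-400y_1\,]\T+O(\|\y\|^2)$. Therefore
\[
\mR=\begin{bmatrix}2&0\\-400&200\end{bmatrix}
=-\begin{bmatrix}1&0\\0&100\end{bmatrix}
\begin{bmatrix}-2&0\\4&-2\end{bmatrix}=-\M\A,
\qquad
\dot{\M}=\begin{bmatrix}0&-400\\-400&0\end{bmatrix}.
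\]
It follows that $\mH=\frac12(\mR+\mR\T-\dot{\M})=2\M$ at this point, in
agreement with the rate $\alpha=2$ found in~\cite{WS}.
\end{example}

\section{Non-Gradient Systems and Singular Metrics}
\label{sec:general}

In~\cite{WS}, Theorem~\ref{th:main} is deduced from a more general identity
for systems $\M\dot{\x}=\g$. Freezing the velocity proves that identity as
well, and does not need $\M$ to be invertible.

\begin{proposition}[Contraction Matrix of an Implicit System]
\label{prop:general}
Let $\M(\x)$ be symmetric, possibly singular or indefinite. Suppose that $\M$,
$\h$ and $\g$ are differentiable in $\x$ and satisfy
$\M(\x)\h(\x,t)=\g(\x,t)$. Then
\[
\M\A+\A\T\M+\dot{\M}=\mG+\mG\T-\mC,
\]
where $\mG=\partial\g/\partial\x$ and
$C_{ij}=\sum_k(\partial_jM_{ik}+\partial_iM_{jk}-\partial_kM_{ij})\,h_k$.
\end{proposition}

\begin{proof}
Fix $t$ and $\x$, set $\vu=\h(\x)$, and let $\mR$ be the Jacobian at $\x$ of
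\[
\vr(\y)=\M(\y)\vu-\g(\y)=-\M(\y)\big(\h(\y)-\h(\x)\big).
\]
The second expression gives $\mR=-\M\A$. The first gives
$R_{ij}=\sum_k(\partial_jM_{ik})\,u_k-G_{ij}$, so that
$\mR+\mR\T-\dot{\M}=\mC-\mG-\mG\T$. Substituting for $\mR$ proves the claim.
\end{proof}

\begin{remark}
When $\M$ is positive definite, $C_{ij}=2\sum_m\Gamma^m_{ij}\,g_m$, and
Proposition~\ref{prop:general} is Proposition~A.1 of the arXiv version
of~\cite{WS}. The singular case arises, for instance, in over-parameterized
models with $\M=\mathbf{J}\T\mathbf{J}$, where the model Jacobian $\mathbf{J}$
has more columns than rows. The symbols $\Gamma^m_{ij}$ in \eqref{eq:hessian}
are then undefined, but the proposition still applies to every differentiable
solution $\h$ of $\M\h=-\nabla f$.
\end{remark}

\section{Conclusions}
\label{sec:conclusions}

The equivalence of g-convexity and contraction of natural gradient follows
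from linearizing one residual at a point where it vanishes. The Jacobian of
this residual is $-\M\A$, and the definition of the Riemannian Hessian is its
symmetric part minus $\frac12\dot{\M}$. This gives the matrix identity and
both directions of the equivalence at once, with the exact rate and with no
hypothesis added to those of~\cite{WS}.

\section*{Supporting Information}
\paragraph*{Comparison with Earlier Proofs}

To compare proofs on equal terms, we count what each needs in order to pass
from definition \eqref{eq:hessian} to identity \eqref{eq:identity}. The proof
above takes one Jacobian and writes out one Christoffel symbol. No term is
created and later cancelled.

\emph{The connection proof.} The shortest earlier argument known to us is the
following. Let $D$ be the connection with coefficients $\Gamma^m_{ij}$, let
$\langle\cdot,\cdot\rangle$ be the inner product given by $\M$, and let $\vv$
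be a constant vector field. Then
\[
\vv\T\mH\vv
=-\langle D_{\vv}\h,\vv\rangle
=-\langle\A\vv+D_{\h}\vv,\vv\rangle
=-\vv\T\M\A\vv-\tfrac12\vv\T\dot{\M}\vv ,
\]
and polarization gives \eqref{eq:identity}. The middle equality uses the
vanishing of torsion. The first and last each use metric compatibility,
\[
\partial_kM_{ij}=\sum_m\left(M_{mj}\Gamma^m_{ki}+M_{im}\Gamma^m_{kj}\right).
\]
Checking this one prerequisite from \eqref{eq:hessian} means writing out two
Christoffel symbols and cancelling two pairs of terms. That is already more
index algebra than the whole proof of Theorem~\ref{th:main}.

\emph{The variational proof.} The computation
in~\cite[(2.9)--(2.12)]{DS} uses the same two properties of $D$. It also needs
a geodesic, a flow, and differentiability of the flow with respect to initial
conditions.

\emph{The component proofs.} The proof in~\cite{WS} inserts the derivative of
$\M^{-1}$ into the contraction matrix. This produces five terms with up to
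four summed indices each, which must then be contracted and regrouped. The
Killing calculation~\cite[Section~13.1]{Weinberg}, if adapted to the present
theorem, is shorter. It substitutes
\[
\sum_kM_{ik}\,\partial_jh_k
=\partial_j\Big(\sum_kM_{ik}h_k\Big)-\sum_k(\partial_jM_{ik})\,h_k
\]
and its transpose into the contraction matrix, and collects the remainders
into a Christoffel symbol. This substitution is the expanded form of
$\mR=-\M\A$. Our gain over it is therefore one of organization: the remainder
is built into the residual from the start, so that the product rule is
replaced by the vanishing of a factor.

\end{document}
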